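# Vulnerability of quantum classification to adversaries who do not know the state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concentration of measure places a misclassified state within infidelity $O(1/d)$ of a typical $d$-dimensional pure state. To move the data there, however, an adversary is assumed to know the state. We ask what can be done by an adversary who only handles the $N$ copies on their way to the classifier. For $N\ge d$ and regions of fixed measure, the worst-case infidelity per copy that he needs is $\Theta(1/d+\sqrt d/N)$. He therefore matches a fully informed adversary from $N\sim d^{3/2}$ copies onwards, whereas an attack based on tomography needs $d^2$. A majority vote on one qubit is as robust as any classifier, and $\Theta(\min\{d,N/\sqrt d\})$ test copies are necessary and sufficient to secure it. The attack comes from a Talagrand inequality in which the transport is performed by a quantum channel. Its bound is optimal up to a factor $O(\sqrt{\ln d})$ even for exponentially small regions.

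---

Liu and Wittek [1], building on classical work [2], showed that every imperfect classifier of Haar-random states is vulnerable to perturbations that shrink with the dimension $d$. They considered two parties whom Alice, the owner of the classifier, might have to trust: one who prepares her states and one who builds her device. The first is told what the state is, and the second is not. The geometric argument does not distinguish them, since it only shows that a nearby misclassified state exists. The direction of that state depends on the input, and learning about an unknown input disturbs it. Can concentration of measure be exploited by a physical process at all?

Later work has treated other data distributions, explicit attacks and universal perturbations [3–5]. The costs of finding an attack have been studied in terms of computation [6] and of measurement shots for classical inputs [7]. For an unknown quantum input, the only general attack we know of estimates the state from its $N$ copies and prepares a perturbed estimate. Estimation alone costs infidelity $(d-1)/(N+d)$ [8]. This is a constant when $N\sim d$, and it reaches the geometric scale $1/d$ only when $N\sim d^2$.

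In this paper we show that a coherent attack reduces the term $d/N$ to $\sqrt d/N$, and that no attack does better. We begin with the model.

**Definition 1.** Alice's datum is $\psi^{\otimes N}$, where $\psi=|\psi\rangle\langle\psi|$ is drawn from the Haar measure $\mu$. It lies in $\mathcal H=\mathrm{Sym}^N(\mathbb C^d)$, and its average is the maximally mixed state $\pi$ on $\mathcal H$. A *blind attack* by Bob is a channel $\Phi$ from $\mathcal H$ to $(\mathbb C^d)^{\otimes N}$. It may depend on the classifier but not on $\psi$. Its *disturbance* is
$$\delta(\Phi)=1-\frac1N\sum_{i=1}^N\mathbb E_\psi\,\mathrm{Tr}\big[\psi_i\,\Phi(\psi^{\otimes N})\big],$$
where $\psi_i$ acts on the $i$th copy.

**Definition 2.** For a probability density $f$ with respect to $\mu$, let
$$\rho_f=\int\phi^{\otimes N}f\,d\mu,\qquad D=\int f\ln f\,d\mu,\qquad \chi^2=\int(f-1)^2d\mu .$$
The *cost* of $f$ is $\delta_N(f)=\min\{\delta(\Phi):\Phi(\pi)=\rho_f\}$. For a region $\mathcal M$ we write $\delta_N(\mathcal M)$ for the cost of the uniform density on $\mathcal M$. In that case $D=\ln(1/\mu(\mathcal M))$ and $\chi^2=1/\mu(\mathcal M)-1$.

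After such an attack, every measurement on the copies has exactly the statistics it would have on a random state from $\mathcal M$. Bob can take $\mathcal M$ to be the error region, or the set of states on which Alice reliably returns a label of his choice.

**Definition 3.** In a *spot check* of size $m$, a verifier who knows $\psi$ selects $m$ of the delivered copies at random and projects each onto $\psi$. The check passes if all the projections succeed. Alice classifies the other $N-m$ copies.

The relevant regime is $N=\Omega(d)$. With fewer copies nothing can be classified: for any two classes of equal measure, the success probability is at most $\frac12+\frac12\sqrt{N/(N+d)}$ (Appendix A).

**Theorem 1.** *Let $d\ge2$, $N\ge1$ and $0<\theta\le1$, and put $z=\sqrt{dD/(N(N+d))}$. Every nonconstant density $f$ satisfies*
$$\delta_N(f)\le\frac{3\chi^2}{2d}+5\chi\sqrt{\frac{d}{N(N+d)}},\tag{1}$$
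$$\sqrt{\delta_N(f)}\le(1+\theta)\sqrt{\frac Dd+\frac DN}+\frac1\theta\Big(5z\sqrt{\ln(e+1/z)}\Big)^{1/2}.\tag{2}$$

*Proof.* We describe the two attacks here and analyse them in Appendices B and C. In both, Bob weakly measures a velocity field on the space of states and feeds the result back as a collective rotation, in the manner of [9]. Measuring too weakly makes the feedback noisy, and measuring too strongly causes back-action. Balancing the two gives the term $\sqrt d/N$.

For (1) the field is fixed, and Bob stops when a detector with rate operator proportional to $\rho_f$ clicks. This quantizes Moser's flow and the associated $H^{-1}$ bound on transport [10]. For (2) he runs the heat flow backwards from $\pi$ to $\rho_f$, following Otto and Villani [11], with a squeezed version of the continuous Petz recovery map [12]. $\square$

*Untrusted transmission—* We now show that the extra term cannot be avoided. Let $P$ be a projector. For the applications $d$ is even and $P$ has rank $d/2$, for example the projector onto $|0\rangle$ of the first qubit. The *majority classifier* measures $P$ on each of its copies and returns the more frequent outcome.

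**Theorem 2a.** *If a blind attack changes the expected fraction of copies found in $P$ by an amount $\beta\geq0$ in either direction, then*
$$\delta(\Phi)\ge\frac{\beta(N\beta+d-1)}{N+d}.\tag{3}$$

*Proof.* A Kraus operator that moves $k$ copies into the range of $P$ lies in representations of $U(d)$ whose Casimir eigenvalue is of order at least $k(k+d)$. The disturbance is controlled by this eigenvalue. See Appendix D. $\square$

Intuitively, overturning the vote requires amplifying $d/2$ modes with gain $1+\Theta(d^{-1/2})$. Amplifier noise [13] then produces about $\sqrt d$ stray copies, however large $N$ is.

**Corollary.** *Let $d$ be even and $N\ge d$. Let $\delta^{\max}$ be the supremum of $\delta_N(\mathcal M)$ over regions of measure $e^{-D}$, where $\ln2\le D\le d$.*

*(i) For fixed $D$, $\ \delta^{\max}=\Theta(1/d+\sqrt d/N)$.*

*(ii) Uniformly in $D$,*
$$\Omega\Big(\frac Dd+\frac{\sqrt{dD}}N\Big)\le\delta^{\max}\le O\Big(\frac Dd+\frac{\sqrt{dD\ln d}}N\Big).$$

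*(iii) If $D\to\infty$, $D=o(d)$ and $N\ge d^{3/2}\sqrt{\ln d}$, then $\delta^{\max}=(1+o(1))D/d$. This lower bound also holds for a Bob who knows $\psi$.*

The proof is in Appendix D. The last statement also fixes the geometric scale at $1/d$. The preprint version of [1] quotes $1/d^2$, but its conversion from Hilbert–Schmidt distance to fidelity replaces a maximum over basis vectors by a single vector, which does not preserve the inequality.

*Certification—* A lower bound on average disturbance does not yet give security, because Bob might concentrate the damage in a few runs. The next theorem excludes this. Let $Q$ be the number of unchecked copies found in $P$, and let $\Pr_0$ denote probabilities without an attack.

**Theorem 2b.** *For every blind attack, every threshold $q$ and every integer $k\ge1$,*
$$\Pr[\text{pass},\,Q\ge q]\le\Pr{}_0[Q\ge q-k+1]+\exp\Big(-\frac{m\,k(k+d-1)}{N(N+m+d-1)}\Big).\tag{4}$$
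*In particular, let $P$ have rank $d/2$, $N\ge d$ and $0<\gamma<1$. If*
$$\frac{40\ln(2/\gamma)}{\gamma^2\,(1/d+\sqrt d/N)}\le m\le\frac N2,\tag{5}$$
*then the probability that the check passes and the majority classifier returns a given label exceeds the honest probability of that label by at most $\gamma$.*

*Proof.* Kraus operators that move fewer than $k$ copies barely change the vote, and all others fail the check with high probability. See Appendix D. $\square$

Conversely, take any classifier that returns some label with probability at least $1-\gamma$ throughout a region $\mathcal M$ of fixed measure. By Theorem 1 and a union bound, Bob can pass the check and force that label with probability at least $1-\gamma-m\,\delta_N(\mathcal M)$. Hence, for large $d$,
$$m=\Theta\big(\min\{d,\;N/\sqrt d\}\big)$$
test copies are necessary for every such classifier and sufficient for the majority vote. When $N\sim d$, Alice needs to sacrifice only about $\sqrt d$ copies.

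*Other applications—* The quantity $4N(N+d)\,\delta_N(f)$ is the squared Wasserstein distance of De Palma and Trevisan [14] between $\pi$ and $\rho_f$, with the generators of $SU(d)$ as quadratures. Thus (2) is a Talagrand inequality for that distance. Earlier quantum transport inequalities concern the Carlen–Maas metric [15] or distances of order one [16], and they do not supply a channel with a bound on its fidelity. We know of no earlier bound of this type for the distance of [14].

The attack behind (2) also reverses a quantum diffusion. Fayad [17] showed that Gaussian score reversal can require added noise. Equation (2) bounds the noise that suffices for arbitrary targets $\rho_f$, and (3) shows that a correction to the classical inequality is necessary.

*Discussion—* Ignorance of the state protects a quantum classifier by a factor of at most order $\sqrt d$ in infidelity, and the protection disappears at $d^{3/2}$ copies. A classifier with a high-dimensional readout can therefore become easier to attack when it is given more copies.

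The results have three limitations. The attacks are not claimed to be computationally efficient. The lower bounds require Bob to deliver all $N$ copies, so they do not cover a line on which loss is tolerated. Finally, for regions of vanishing measure a factor $\sqrt{\ln d}$ separates the bounds in part (ii) of the Corollary. We expect that it can be removed from the upper bound, but have not proved this.

## References

[1] N. Liu and P. Wittek, arXiv:1905.04286.
[2] S. Mahloujifar, D. Diochnos and M. Mahmoody, Proc. AAAI (2019).
[3] H. Liao, I. Convy, W. Huggins and K. B. Whaley, arXiv:2010.08544.
[4] S. Lu, L.-M. Duan and D.-L. Deng, arXiv:2001.00030; W. Gong and D.-L. Deng, arXiv:2102.07788.
[5] N. Dowling et al., arXiv:2405.10360.
[6] O. Etesami, S. Mahloujifar and M. Mahmoody, Proc. SODA (2020).
[7] B. Li, C. Thapa, T. Alpcan and U. Parampalli, arXiv:2607.11095.
[8] D. Bruß and C. Macchiavello, Phys. Lett. A 253, 249 (1999).
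[9] H. Wiseman and G. Milburn, Phys. Rev. Lett. 70, 548 (1993).
[10] J. Moser, Trans. AMS 120, 286 (1965); R. Peyre, ESAIM COCV 24, 1489 (2018).
[11] F. Otto and C. Villani, J. Funct. Anal. 173, 361 (2000).
[12] H. Kwon, R. Mukherjee and M. S. Kim, Phys. Rev. Lett. 128, 020403 (2022).
[13] C. Caves, Phys. Rev. D 26, 1817 (1982).
[14] G. De Palma and D. Trevisan, arXiv:1911.00803.
[15] C. Rouzé and N. Datta, arXiv:1704.02400.
[16] G. De Palma, M. Marvian, D. Trevisan and S. Lloyd, arXiv:2009.04469.
[17] A. Fayad, arXiv:2603.06488.
[18] G. Zhang, Manuscripta Math. 97, 371 (1998).
[19] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).
[20] G. Chiribella, arXiv:1010.1875.
[21] W. Hoeffding, J. Am. Stat. Assoc. 58, 13 (1963).

## Appendix A: Operators on the symmetric subspace

Put $n_M=\dim\mathrm{Sym}^M(\mathbb C^d)$, $n=n_N$, $\tau=\mathrm{Tr}/n$ and $\Lambda=N(N+d)$. Write $A\circ B=(AB+BA)/2$. Norms are Hilbert–Schmidt norms unless stated otherwise.

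Let $\sigma_a$ be a basis of traceless Hermitian matrices with $\mathrm{Tr}\,\sigma_a\sigma_b=2\delta_{ab}$. Let $T_a$ and $E_{ij}$ be the sums over all copies of $\sigma_a$ and of the matrix units $e_{ij}$. The indices $a,b$ are summed when repeated and inside squared norms.

On $\mathcal H$ we have $T_aT_a=c:=2\Lambda(d-1)/d$. Define
$$\partial_a=i[T_a,\cdot\,],\qquad \Delta=-\partial_a\partial_a=2c-2T_a(\cdot)T_a .$$
The Casimir operator $\Delta$ commutes with each $\partial_a$. Its eigenvalues are $4\ell(\ell+d-1)$ for $0\le\ell\le N$, its kernel consists of the scalars, and $\Delta T_b=4dT_b$.

The formula for the symmetric projector on $N+1$ copies gives
$$\mathbb E\,\psi^{\otimes N}\otimes\psi=\frac1n\Big(\frac1d+\frac{T_a\otimes\sigma_a}{2(N+d)}\Big).$$
Hence every channel on $\mathcal H$ satisfies
$$4\Lambda\,\delta(\Phi)=2c-2\tau\big(T_b\Phi(T_b)\big).\tag{A1}$$

The Berezin transform, with kernel $n|\langle\psi|\phi\rangle|^{2N}$, has eigenvalue $\prod_{i<\ell}\frac{N-i}{N+d+i}$ on harmonics of degree $\ell$ [18]. Therefore
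$$\tau\big((n\rho_f-1)^2\big)\le\frac{N}{N+d}\,\chi^2.\tag{A2}$$
For a class of measure $1/2$ this gives $\|\rho_f-\pi\|_1\le\sqrt{N/(N+d)}$. The Helstrom bound then gives the claim preceding Theorem 1.

**Lemma 1.** *For any operators $V_a$ on $\mathcal H$, $\ \|V_a\,\partial_aT_b\|^2\le4(N+d)^2\|V_a\|^2$.*

*Proof.* It suffices to bound the operator norm of the block matrix $([T_a,T_b])_{ab}$ by $2(N+d)$. This matrix is $-T_a\otimes\mathrm{ad}\,\sigma_a$. Since $\mathrm{ad}\,\sigma=\sigma\otimes1-1\otimes\sigma^T$, it is a restriction of
$$2\sum_{ij}E_{ij}\otimes1\otimes e_{ij}-2\sum_{ij}E_{ij}\otimes e_{ji}\otimes1 .$$
In terms of annihilation operators $\hat a_j$, the first sum is $w^\dagger w$ with $w=\sum_j\hat a_j\otimes\langle j|$ and $ww^\dagger=N+d-1$. Its spectrum therefore lies in $[0,N+d-1]$. The second is a sum of $N$ swaps and has spectrum $\{-1,N\}$. $\square$

Let $I(\rho)=\|\partial_a\sqrt\rho\|^2$, which is twice the total Wigner–Yanase information.

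**Lemma 2.** $I(\rho_f)\le4\sqrt{2d\Lambda D}$.

*Proof.* Let $\rho^{(M)}=\int\phi^{\otimes M}f\,d\mu$, with entropy $H_M$. By data processing, $\ln n_M-H_M$ is nonnegative, nondecreasing and at most $D$. Its increments are
$$\kappa_M=\ln\frac{M+d-1}M-(H_M-H_{M-1}).$$
By strong subadditivity, $H_M-H_{M-1}$ is nonincreasing. So $\kappa_{N+j}\ge\kappa_N-jh$, where $h=(d-1)/(N(N+d-1))$. Summing over $j\ge0$ gives $D\ge\kappa_N^2/(2h)$.

Let $S=\sqrt{\rho^{(N)}}$ and $S'=\sqrt{\rho^{(N-1)}}$. Relative entropy dominates the Petz–Rényi divergence of order $1/2$. Applying this to $\rho^{(N)}$ and $1\otimes\rho^{(N-1)}$ gives
$$H_{N-1}-H_N\ge-2\ln\mathrm{Tr}[S(1\otimes S')]\ge-\ln\|\mathrm{Tr}_1S\|^2 .$$
On the other hand,
$$N^2\|\mathrm{Tr}_1S\|^2=\sum_{ij}\mathrm{Tr}(SE_{ij}SE_{ji})=N(N+d-1)-I/4 .$$
Thus $I\le4N(N+d-1)(1-e^{-\kappa_N})\le4N(N+d-1)\sqrt{2hD}$, which implies the claim. $\square$

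## Appendix B: Proof of Theorem 1, Eq. (1)

In this appendix norms are taken with respect to $\tau$. Let $F=n\rho_f$. If $F=1$, the identity channel suffices. Otherwise solve $\Delta U=F-1$ with $U$ Hermitian, and put
$$Y_a=\partial_aU,\qquad L_a=\epsilon T_a+i\eta Y_a,\qquad \epsilon\eta=\tfrac12,$$
$$\mathcal GZ=L_aZL_a^\dagger-(L_a^\dagger L_a+F)\circ Z .$$
We have $T_a\circ Y_a=\frac i2[c,U]=0$ and $\partial_aY_a=1-F$. Expanding $\mathcal G$ with these identities gives
$$\mathcal GZ=-\mathcal KZ-\partial_a(Y_a\circ Z)-F\circ Z,\tag{B1}$$
where $\mathcal K=\frac{\epsilon^2}2\Delta+\frac{\eta^2}2[Y_a,[Y_a,\cdot\,]]\ge0$.

In particular $\mathcal G1=-1$. The maps $e^{s\mathcal G}$ are completely positive, so their norm on $(\mathcal B(\mathcal H),\|\cdot\|_\infty)$ is $e^{-s}$. Define
$$\Phi(Z)=\int_0^\infty\sqrt F\,e^{s\mathcal G}(Z)\sqrt F\,ds .$$
Since $\mathrm{Tr}\,\mathcal GZ=-\mathrm{Tr}\,FZ$, this is a channel. It satisfies $\Phi(1)=F$, that is, $\Phi(\pi)=\rho_f$.

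Let $A_b=-\mathcal G^{-1}T_b$, $W_b=A_b-T_b$ and $J_b=Y_a\circ\partial_aT_b$. By (B1), $\mathcal GW_b=\mathcal KT_b+J_b$. Set
$$x^2=\tau(W_b\mathcal KW_b),\quad y^2=\tau\big((F+1)W_bW_b\big),\quad\nu=\tau(T_b\mathcal KT_b),\quad j^2=\|J_b\|^2 .$$
Integration by parts in (B1) gives $-\tau(W_b\mathcal GW_b)=x^2+y^2/2$. Hence $x^2+y^2/2\le x\sqrt\nu+yj$, and Cauchy–Schwarz yields
$$x^2+y^2/2\le x\sqrt\nu+yj\le\nu+2j^2 .\tag{B2}$$

Next pair $\mathcal GA_b=-T_b$ with $T_b$. Since $T_b\circ\partial_aT_b=0$, we have $\tau(J_bT_b)=0$, and so
$$c-\tau\big(T_b(F\circ A_b)\big)=\nu+\tau(T_b\mathcal KW_b)-\tau(J_bW_b)\le2\nu+2j^2 .$$
Also $\|[\sqrt F,T_b]\|^2=I:=I(\rho_f)$ and $\|[\sqrt F,W_b]\|^2\le2y^2$. Therefore
$$\tau\big(T_b(F\circ A_b)\big)-\tau\big(T_b\Phi(T_b)\big)=\tfrac12\tau\big([\sqrt F,T_b]^\dagger[\sqrt F,A_b]\big)\le\frac I2+y\sqrt{\frac I2}\le I+\frac{y^2}4 .$$
Adding these bounds and using (A1) and (B2), we obtain
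$$4\Lambda\,\delta(\Phi)\le5\nu+6j^2+2I .$$

Because $\|\partial_bY_a\|^2=\|\Delta U\|^2$, we have $\nu=2dc\,\epsilon^2+\frac12\eta^2\|F-1\|^2$. The best choice of $\epsilon$ gives $\nu\le\sqrt{2d\Lambda}\,\chi$. The spectral gap of $\Delta$ gives $\|Y_a\|^2\le\|F-1\|^2/(4d)$, so Lemma 1 and (A2) give $j^2\le\Lambda\chi^2/d$. Finally, Lemma 2 and $D\le\chi^2$ give $I\le4\sqrt{2d\Lambda}\,\chi$. Since $13\sqrt2/4<5$, Eq. (1) follows. $\square$

## Appendix C: Proof of Theorem 1, Eq. (2)

We return to the unnormalized trace. Smoothing $f$ does not increase $D$, and the set of channels is compact. We may therefore assume that $f$ is smooth and positive.

*The heat flow.* Let $f_t$ be the heat flow of $f$ for the metric $\arccos|\langle\psi|\phi\rangle|$. By covariance, $\rho_{f_t}=e^{-t\Delta}\rho_f$. Write $I(t)=I(\rho_{f_t})$, and let $D(t)$ be the entropy of $f_t$. The Ricci curvature is $2d$, so the Bakry–Émery theorem [19] gives $D(t)\le e^{-4dt}D$.

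Data processing gives $\mathrm{Tr}\sqrt{\rho_f}\sqrt{\rho_g}\ge\int\sqrt{fg}\,d\mu$. Applying this to $f_t$ and its infinitesimal rotations yields
$$I(t)\le\int|\nabla\sqrt{f_t}|^2d\mu=-D'(t)/4 .$$
Integration by parts, followed by Cauchy–Schwarz, now gives
$$\int_0^\infty e^{2dt}I\,dt\le\frac D2,\qquad\int_0^\infty\sqrt I\,dt\le\frac12\sqrt{\frac Dd}.\tag{C1}$$

*The attack.* Fix a large $t_0$, and let a dot denote differentiation with respect to Bob's time $s=t_0-t$. Put $\rho=\rho_{f_t}$ and $S=\sqrt\rho>0$, so that $\dot\rho=\Delta\rho$. For a schedule $\eta(t)\ge1$ and $\epsilon=1/(2\eta)$, define
$$X_a=T_aS+ST_a,\qquad Y_a=\partial_aS,$$
$$C_a=\epsilon X_a+i\eta Y_a=(\epsilon-\eta)T_aS+(\epsilon+\eta)ST_a .$$
Direct expansion gives
$$C_aAC_a^\dagger-C_a^\dagger AC_a=\Delta(SAS)-S(\Delta A)S,$$
$$C_aAC_a^\dagger+C_a^\dagger AC_a=2\epsilon^2X_aAX_a+2\eta^2Y_aAY_a .$$

Let the Hermitian operator $B$ solve $SB+BS=C_a^\dagger C_a$, and define
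$$\mathcal L(SAS)=C_aAC_a^\dagger-BAS-SAB .$$
This is a Lindbladian with jump operators $L_a=C_aS^{-1}$, because $BS^{-1}+S^{-1}B=L_a^\dagger L_a$. It satisfies $\mathcal L\rho=\Delta\rho$. The channels $\Phi_s$ that it generates therefore carry $\rho_{f_{t_0}}$ to $\rho_{f_t}$.

Define $R_X$ by $S\circ R_X=X_aX_a$, and put
$$\mathcal K_XA=\tfrac12(R_XAS+SAR_X)-X_aAX_a .$$
Define $R_Y$ and $\mathcal K_Y$ in the same way. These maps are self-adjoint, and they are nonnegative for the following reason. The construction above with $C_a=X_a$ shows that $SAS\mapsto-\mathcal K_XA$ is a Lindbladian, so it has no positive eigenvalue. It is similar to a self-adjoint map that is congruent to $-\mathcal K_X$. The same argument applies to $Y$.

Since $2B=\epsilon^2R_X+\eta^2R_Y-\dot S$, we have
$$\mathcal L(SAS)=-(\epsilon^2\mathcal K_X+\eta^2\mathcal K_Y)A+\tfrac12\big[\Delta(SAS)-S(\Delta A)S+\dot SAS+SA\dot S\big].\tag{C2}$$
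The Leibniz rule applied to $\Delta(S^2)$ also gives $\dot S=\Delta S-R_Y$.

*The cost.* Let $S_0$ be the initial value of $S$, and define $A_b$ by $SA_bS=\Phi_s(S_0T_bS_0)$. For families of Hermitian operators write
$$\langle A,A'\rangle=\mathrm{Tr}(SA_bSA'_b),\qquad\mathcal E_X(A,A')=\mathrm{Tr}(A_b\mathcal K_XA_b'),$$
and similarly $\mathcal E_Y$. Put $\mathcal E=\epsilon^2\mathcal E_X+\eta^2\mathcal E_Y$. We track
$$\mathcal C(s)=2c-2\langle T,A\rangle,\qquad\mathcal C(0)=I(t_0).$$

By (C2), $\frac d{ds}\langle A,A\rangle=-2\mathcal E(A,A)$. Since $\langle T,T\rangle=c-I/2\le c$, it follows that
$$2\int_0^s\mathcal E(A,A)\le c-\langle A,A\rangle\le\mathcal C(s).\tag{C3}$$

Let $J_b=Y_a\,\partial_aT_b$. The Leibniz rule and $\dot S=\Delta S-R_Y$ give
$$\tfrac12\big[4d\,ST_bS-\Delta(ST_bS)+\dot ST_bS+ST_b\dot S\big]=J_bS+SJ_b^\dagger-\mathcal K_YT_b .$$
Pairing (C2) with $T_b$, we therefore find
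$$\dot{\mathcal C}=2\epsilon^2\mathcal E_X(T,A)+2(\eta^2+1)\mathcal E_Y(T,A)-4\,\mathrm{Re}\,\mathrm{Tr}(SA_bJ_b).\tag{C4}$$

To bound the last term, let $K_l$ be Kraus operators of $\Phi_s$ and put $\Gamma_l=K_lS_0$. Then
$$SA_b-T_bS=\sum_l[\Gamma_l,T_b]\,\Gamma_l^\dagger S^{-1}.$$
The column $(\Gamma_l^\dagger S^{-1})_l$ is an isometry, so
$$\|SA_b-T_bS\|^2\le\sum_l\|[\Gamma_l,T_b]\|^2=\mathcal C .$$
Moreover $(\partial_aT_b)T_b=2id\,T_a$, which gives $\mathrm{Tr}(T_bSJ_b)=dI\ge0$. By Lemma 1, the last term of (C4) is at most $2v\sqrt{\mathcal C}$, where $v=4(N+d)\sqrt I$.

*The noise.* Using $T_bZT_b=cZ-\Delta Z/2$ and $\mathrm{Tr}(R_YS)=\mathrm{Tr}(Y_aY_a)$, we get
$$\mathcal E_Y(T,T)=\tfrac12\mathrm{Tr}\big[\Delta S\,(\Delta S-R_Y)\big]=\dot I/4 .$$
In particular $\dot I\ge0$. Next,
$$X_aAX_a+Y_aAY_a=4c\,SAS-\Delta(SAS)-S(\Delta A)S .$$
Setting $A=1$ gives $R_X+R_Y=4cS-2\dot S$, and hence
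$$(\mathcal E_X+\mathcal E_Y)(T,T)=8d\langle T,T\rangle-\tfrac d{ds}\langle T,T\rangle\le16d\Lambda+\dot I/2 .$$
By Cauchy–Schwarz, the first two terms of (C4) are at most $2\sqrt{\nu\,\mathcal E(A,A)}$, where
$$\nu:=\epsilon^2\mathcal E_X(T,T)+(\eta+1/\eta)^2\mathcal E_Y(T,T)\le\frac{4d\Lambda}{\eta^2}+\frac{\eta^2+4}4\,\dot I .$$

Choose $\eta^2=1+\omega(e^{2dt}-1)$ with $\omega>1$. Integration by parts and (C1) give
$$\mathcal N:=\int\nu\le\frac{2\Lambda\ln\omega}{\omega-1}+\frac{\omega dD}4+\frac54I(\rho_f).$$
We may assume $z\le1$, since otherwise (2) is trivial. Put $g=\ln(e+1/z)$ and $\omega=1+2\sqrt g/z$, so that $\ln\omega\le2g$. Lemma 2 then gives
$$\mathcal N\le\big(2+\tfrac34+5\sqrt2\big)\Lambda z\sqrt g\le10\Lambda z\sqrt g .$$

*Integration.* Let $r=\sqrt{20\Lambda z\sqrt g}$. Integrating (C4) and using (C3), we obtain
$$\mathcal C\le r\sqrt{\mathcal C}+I(t_0)+2\int_0^sv\sqrt{\mathcal C}.$$
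Define $u^2=r^2/4+I(t_0)+2\int_0^sv\sqrt{\mathcal C}$. Then $\sqrt{\mathcal C}\le r/2+u$ and $\dot u\le v(1+r/(2u))$. So $\dot u\le(1+\theta)v$ whenever $u\ge r/(2\theta)$. With (C1) this gives
$$\sqrt{\mathcal C(t_0)}\le\frac r\theta+\sqrt{I(t_0)}+2(1+\theta)(N+d)\sqrt{\frac Dd}.$$

As $t_0\to\infty$, we have $\rho_{f_{t_0}}\to\pi$ and $I(t_0)\to0$. A subsequence of the final channels converges to a channel $\Phi$ with $\Phi(\pi)=\rho_f$. By (A1), $\mathcal C(t_0)\to4\Lambda\,\delta(\Phi)$ along this subsequence, which proves (2). $\square$

## Appendix D: Proof of Theorems 2a and 2b and of the Corollary

Let $\hat n=\sum_iP_i$. An operator $K:\mathcal H\to(\mathbb C^d)^{\otimes N}$ has *charge* $k$ if $\hat nK-K\hat n=kK$. We extend $K$ by zero outside $\mathcal H$. A partial trace $\mathrm{Tr}_iK$ is then an operator of the same kind on $N-1$ copies, with the same charge. Put $G_k=|k|(|k|+d-1)$.

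**Lemma 3.** *If $K\neq0$ has charge $k$, then*
$$\frac1N\sum_i\|\mathrm{Tr}_iK\|^2\le\frac{N(N+d-1)-G_k}{N^2}\,\|K\|^2 .$$

*Proof.* The left side equals $N^{-2}\sum_{ij}\mathrm{Tr}(K^\dagger E_{ij}KE_{ji})$. Decompose the output space into $U(d)$ representations $V_\lambda$ with $\lambda\vdash N$. On a component $V_\xi\subset V_\lambda\otimes\mathcal H^*$, the map $K\mapsto\sum E_{ij}KE_{ji}$ is the scalar
$$\tfrac12\big[N(N+d-1)+\mathrm{Cas}(\lambda)-\mathrm{Cas}(\xi)\big],\qquad\mathrm{Cas}(\xi)=\sum_i\xi_i(\xi_i+d+1-2i).$$

By Pieri's rule, $\lambda_1\ge\xi_1\ge\lambda_2\ge\dots\ge\lambda_d\ge\xi_d$ and $\sum_i\xi_i=0$. So only $\xi_d=-\ell$ can be negative. The weights of $V_\xi$ lie in the convex hull of the permutations of $\xi$, and so charge $k$ occurs only if $\ell\ge|k|$.

Now
$$\mathrm{Cas}(\lambda)-\mathrm{Cas}(\xi)=\sum_i\ \sum_{\xi_i<x\le\lambda_i}\big(2(x-i)+d\big).$$
There are $N$ terms, and their values of $x$ are distinct by interlacing. The $\ell$ terms with $x\le0$ have $i=d$ and sum to $-G_\ell$. The others have $1\le x\le N$, so they sum to at most
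$$\sum_{x=\ell+1}^N(2x-2+d)=N(N+d-1)-G_\ell .$$
The scalar is therefore at most $N(N+d-1)-G_\ell$, and $G_\ell\ge G_k$. $\square$

**Lemma 4.** *A Kraus operator $K$ of charge $k$ contributes at most*
$$\frac{\|K\|^2}n\Big(1-\frac{G_k}{N(N+m+d-1)}\Big)^m$$
*to the probability of passing a spot check of size $m$.*

*Proof.* Let $\vartheta=G_k/(N(N+d-1))$. Iterating Lemma 3 gives, for a random set $J$ of $j$ copies,
$$\mathbb E_J\|\mathrm{Tr}_JK\|^2\le\frac{\binom{N+d-1}j}{\binom Nj}(1-\vartheta)^j\|K\|^2 .$$

The contribution of $K$ is the average of $\big\|\langle\psi|^{\otimes m}K|\psi\rangle^{\otimes N}\big\|^2$. As in [20], write the Haar integral as $1/n_{N+m}$ times an average over pairings of the $N+m$ factors $\psi$ with the $N+m$ factors $\bar\psi$. A fraction $\binom Nj\binom mj/\binom{N+m}m$ of the pairings contract exactly $j$ tested outputs of $K$ with inputs of $K$, and likewise for $K^\dagger$. Such a pairing gives an inner product of $\mathrm{Tr}_JK$ with a permuted copy of $\mathrm{Tr}_{J'}K$, where $|J|=|J'|=j$. Both sets are uniformly distributed. By Cauchy–Schwarz, the contribution is at most
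$$\frac{\|K\|^2}n\sum_j\frac{\binom{N+d-1}j\binom m{m-j}}{\binom{N+m+d-1}m}(1-\vartheta)^j .$$
The weights form a hypergeometric distribution. Replacing it by the binomial distribution with the same mean can only increase the expectation of a convex function [21, Theorem 4]. This gives the stated bound. $\square$

*Proof of Theorem 2a.* Average the attack over conjugation by $e^{i\varphi\hat n}$. By Haar invariance, this does not change the joint law of the test results and the outcomes of $P$. We may thus assume that every Kraus operator has a definite charge.

Let $w_k$ be the sum of $\|K\|^2/n$ over the Kraus operators of charge $k$. Then $\sum_kw_k=1$ and $|\sum_kkw_k|=N\beta$. Lemma 4 with $m=1$ gives $\delta(\Phi)\ge\sum_kw_kG_k/\Lambda$, and Jensen's inequality gives (3). $\square$

*Proof of Theorem 2b.* By Lemma 4, the Kraus operators of charge at least $k$ contribute at most the exponential term in (4).

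For the others, drop the requirement of passing. The input can then be replaced by $\pi$, which commutes with $\hat n$, and these operators raise $\hat n$ by at most $k-1$. The variable $Q$ counts outcomes in a uniformly random subset of the copies. It can therefore be coupled to its honest value so as to exceed it by at most $k-1$. This proves (4).

If $P$ has rank $d/2$, then $p=\langle\psi|P|\psi\rangle$ has the $\mathrm{Beta}(d/2,d/2)$ distribution, whose density is at most $\sqrt d$. Each honest value of $Q$ thus has probability at most $\sqrt d/(N-m+1)$. Take $k=\lceil\gamma N/(4\sqrt d)\rceil$. Lowering the threshold by $k-1$ adds at most $\gamma/2$. The exponent in (4) has magnitude at least $m\gamma^2(1/d+\sqrt d/N)/40$, so under (5) the last term is also at most $\gamma/2$. For the other label, replace $P$ by $1-P$. $\square$

*Proof of the Corollary.* The upper bound in (i) is Eq. (1). For (ii), take $\theta=1$ in (2). If $N\le d^2$, then $\ln(e+1/z)=O(\ln d)$. If $N>d^2$, then $z\sqrt{\ln(e+1/z)}=O(D/d)$, since this expression decreases with $N$. Under the hypotheses of (iii) the same expression is $o(D/d)$, and we let $\theta\to0$ slowly.

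For the lower bounds in (i) and (ii), let $\mathcal M$ be the upper tail of $x=2p-1$ with measure $e^{-D}$. Steering into $\mathcal M$ produces the bias $\beta=\frac12\mathbb E[x\mid\mathcal M]$. The density of $x$ is $\Theta(\sqrt d)\,(1-x^2)^{d/2-1}$. Integrating it over $[u,u+1/(4\sqrt d)]$ gives
$$\Pr[x\ge u]\ge e^{-O(1+du^2)}\qquad(0\le u\le1/2).$$
Hence $\beta=\Omega(\sqrt{D/d})$ once $D$ exceeds a constant. For smaller $D$, the same follows from $\beta\ge\frac12\mathbb E|x|=\Omega(d^{-1/2})$. For $N\geq d$, Eq. (3) gives $\delta\ge\beta^2/2+\beta d/(4N)$, as required.

For (iii), take the cap $\mathcal M=\{|\langle0|\psi\rangle|^2\ge p_0\}$ with $p_0=1-e^{-D/(d-1)}$, which has measure $e^{-D}$. Let $\varrho_\psi$ be the state of a random delivered copy, with arbitrary dependence on $\psi$. Splitting $|0\rangle$ into its components along and orthogonal to $|\psi\rangle$ gives
$$\sqrt{\langle0|\varrho_\psi|0\rangle}\le|\langle0|\psi\rangle|+\sqrt{1-\langle\psi|\varrho_\psi|\psi\rangle}.$$
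Taking $L^2(\mu)$ norms yields $\sqrt{p_0}\le d^{-1/2}+\sqrt\delta$. Hence $\delta\ge(1-o(1))D/d$. $\square$
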